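# THE COST OF KILLING BRIDGES AND DIFFUSIONS OUTSIDE A CONVEX SET

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine, up to logarithmic factors, how many membership queries are needed to decide whether a $d$-dimensional Brownian bridge leaves an open convex set. An expected $d^{3/2}$ queries decide the event without error. An expected $d^{1/2}$ queries suffice for a small error probability, or for an unbiased estimator of bounded variance. Both exponents are optimal in the worst case: the first among algorithms that decide the event for the simulated path, the second among all algorithms. The same holds for the class of diffusions on $[0,1]$ with unit diffusion matrix and a 1-Lipschitz drift bounded by $\sqrt d$. The logarithms involve the dimension, the distance between the endpoints and the error level. The cost of generating the unkilled diffusion is not counted.

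*Keywords:* Monte Carlo; killed diffusion; Brownian bridge; exact algorithm; query complexity

2020 Mathematics Subject Classification: Primary 65C05; Secondary 60J65, 68Q17

## 1. Introduction

The price of a knock-out option on several assets is an expectation over paths that stay in a prescribed region. Let $X$ solve

$$dX_t=\alpha(X_t)\,dt+dW_t,\qquad X_0=x,\quad 0\le t\le 1,\tag{1}$$

where $W$ is a standard Brownian motion in $\mathbb R^d$, and let $\tau$ be the exit time of $X$ from an open set $H$. The quantity to be computed is

$$\nu=\mathrm E[h(X_1)\,\phi],\qquad \phi:=\mathbf 1_{\{\tau>1\}}.\tag{2}$$

This paper studies the cost of producing $\phi$ when $H$ is convex and we can only ask whether a given point belongs to it.

### 1.1. Background

Monitoring the path at $n$ equally spaced dates gives a bias of order $n^{-1/2}$ in smooth domains (Gobet (2000)). Casella and Roberts (2008) removed this bias in dimension one. They used the exact algorithm EA1 of Beskos *et al.* (2006) to reduce the diffusion to finitely many Brownian bridges, and then simulated the crossing event of each bridge. For gradient drifts their method extends to rectangles in $\mathbb R^d$. They left the simulation of bridge crossings for more general regions as an open problem.

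The $\varepsilon$-strong methods of Beskos *et al.* (2012) and Pollock *et al.* (2016) give a qualitative answer. They enclose the path in shrinking boxes and compare these with the barrier, and they cover examples such as a disc. The walk on spheres needs distances to the boundary and is approximate. For driftless Brownian motion in a convex domain, of order $d\log(d/\varepsilon)$ of its steps suffice (see Beznea *et al.* (2022)). Recently, Blanchet *et al.* (2026) sampled unkilled elliptic diffusions and their bridges exactly at finite expected cost. None of these works determines how the cost of a bridge crossing depends on $d$.

### 1.2. A new approach

We bisect time adaptively, as Walter and Wiese (2020) do in dimension one. An interval is discarded once random probes show that $H$ leaves room for the fluctuations of the path on it. The difficulty is to bound the number of intervals that must be refined, since a bridge or a drifted path can follow a curved boundary for a long time without crossing it.

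For bridges, the key observation is that a Gaussian vector in $\mathbb R^d$ barely notices a relative change of $d^{-1/2}$ in its variance. One grid step's worth of extra noise can therefore be hidden in the preceding $\sqrt d$ steps. It follows that only about $\sqrt d$ near misses can be expected before a true exit. For (1) we hide the noise by an adapted shift of the path.

The lower bounds use a region that follows the path closely. We combine it with random half-spaces in the manner of Nazarov (2003), and with volume bounds for polytopes having few vertices. These two devices have given other query lower bounds, in Chen *et al.* (2025) and in Bárány and Füredi (1987) respectively.

Section 2 states the results. Section 3 constructs and analyses the algorithm, and Section 4 proves the lower bounds. Section 5 records what remains open.

## 2. Theoretical framework

### 2.1. The model

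We treat two kinds of process on $[0,1]$.

**(M1)** $X$ is a Brownian bridge from $x$ to $y$. We put $V=|y-x|$ and $R=\sqrt d$.

**(M2)** $X$ solves (1), where $|\alpha|\le V$ and $\alpha$ has Lipschitz constant $\beta\le1$. We put $R=1+V+\beta\sqrt d$.

Other horizons reduce to $[0,1]$ by scaling, after cutting time into pieces if the Lipschitz condition requires it. In both cases we set $\Gamma=2d+V$, so that $R\le\Gamma$. The natural filtration of $X$ is $(\mathcal F_t)$.

A set $H$ is *admissible* if it is open and convex and contains $x$, and also $y$ in case (M1). No smoothness, boundedness or inner radius is assumed.

An *algorithm* is a measurable sequential rule that knows the model, may use auxiliary randomness and may inspect the path. It learns about $H$ only through *queries* of the form "is $z\in H$?". We denote the number of queries by $Q$. Subsection 3.5 explains how to simulate the path information that our algorithms use. The letters $c$ and $C$ denote positive absolute constants.

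### 2.2. Main results

**Theorem 1.** *Assume (M1) or (M2), and let $0<\varepsilon\le\frac12$. There are three algorithms with the following properties for every admissible $H$.*

(i) *The first returns $\phi$ almost surely, and $\mathrm EQ\le C\,dR\log^5\Gamma$.*

(ii) *The second returns $\phi_\varepsilon\in\{0,1\}$ with $\mathrm P(\phi_\varepsilon\neq\phi)\le\varepsilon$, and $\mathrm EQ\le CR\log^5(\Gamma/\varepsilon)$.*

(iii) *The third returns $\psi$ with $\mathrm E[\psi\mid X]=\phi$ and $\mathrm E(\psi-\phi)^2\le\varepsilon$, and $\mathrm EQ\le CR\log^5(\Gamma/\varepsilon)$.*

*If the drift in (M2) is constant, $R$ may be replaced by $1+\min\{V,\sqrt d\}$.*

For bounded $h$, part (iii) makes $h(X_1)\psi$ an unbiased estimator of (2). Its variance exceeds that of $h(X_1)\phi$ by at most $\varepsilon\|h\|_\infty^2$.

**Theorem 2.** *Let $X$ be a bridge as in (M1), or a Brownian motion with a constant drift of norm $V$. Suppose that $S:=\min\{V,\sqrt{d-1}\}$ exceeds a suitable absolute constant. Then there is an admissible set $H_0$ with the following properties.*

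(i) *If an algorithm returns a Bernoulli variable whose mean is within $\frac13$ of $\mathrm P(\tau>1)$ for every admissible $H$, then $\mathrm EQ\ge cS$ on $H_0$. If it returns an unbiased estimator of $\mathrm P(\tau>1)$ with variance at most $s^2$ for every admissible $H$, then $\mathrm EQ\ge cS/(1+s^2)$ on $H_0$.*

(ii) *If an algorithm returns $\phi$ almost surely for every admissible $H$, then on $H_0$ we have $Q\ge c\,dS/\log^2d$ with probability at least $0.9$.*

Thus, up to logarithms, the orders $\sqrt d$ and $d^{3/2}$ are sharp for bridges with $|y-x|\ge\sqrt d$, which is the typical size of a Brownian increment. They are also sharp for the class (M2) with $V=\sqrt d$. For a constant drift with $S$ large, the sharp orders are $S$ and $dS$.

### 2.3. Preliminaries

Throughout, $G$ is a standard Gaussian vector independent of everything else. Lévy's inequality and $\mathrm Ee^{|G|^2/4}=2^{d/2}$ give

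$$\mathrm P\Big(\sup_{u\le t}|W_u|\ge\lambda\sqrt t\Big)\le 2^{1+d/2}e^{-\lambda^2/4}.\tag{3}$$

For $\ell\ge1$ and $\lambda=4\sqrt{d\ell}$, this is at most $e^{-\ell}$.

**Lemma 1.** *Let $\|\cdot\|$ be a seminorm on $\mathbb R^d$, let $m=\mathrm E\|G\|$, and let $r\ge2$.*

(a) $\mathrm P(\|G\|<m/3)\le\frac12$.

(b) *If $v$ is standard Gaussian or uniform on $\{-1,1\}^d$, then $\mathrm E\|v\|^r\le(3\sqrt r\,m)^r$.*

(c) *If $b$ is a Brownian bridge from $0$ to $0$ of duration $t$, then $\mathrm E\sup_u\|b_u\|^r\le(6\sqrt{rt}\,m)^r$.*

*Proof.* Let $L$ be the Lipschitz constant of the seminorm and $M$ a median of $\|G\|$. We have $\|G\|\ge L|\theta\cdot G|$ for some unit vector $\theta$. Hence $L\le\sqrt{\pi/2}\,m$ and $L\le\frac32M$. The Gaussian Poincaré inequality gives $m\le M+L\le\frac52M$, which proves (a).

Gaussian concentration gives $(\mathrm E\|G\|^r)^{1/r}\le m+L\sqrt r\le2\sqrt r\,m$. Conditioning $G$ on the signs of its coordinates and using Jensen's inequality costs a factor $\sqrt{\pi/2}$, which proves (b). For (c), write $b_u=W_u-(u/t)W_t$ and combine the Gaussian moment bound with Doob's inequality. ∎

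**Lemma 2.** *Let $f$ be Lipschitz, and let $dY_u=(f(Y_u)+e_u)\,du+dW_u$ on a bounded interval, with $e$ progressively measurable. Let $Y^0$ solve the same equation with $e=0$, from the same starting point. For every measurable set of paths $A$ and every $\ell\ge1$,*

$$\mathrm P(Y\in A)\le7\,\mathrm P(Y^0\in A)+e^{-\ell}+\mathrm P\Big(\int|e_u|^2du>1/\ell\Big).$$

*Proof.* Let $\bar e$ be $e$ switched off when $\int|e|^2$ reaches $1/\ell$. By Girsanov's theorem, $\bar W=W+\int\bar e$ is a Brownian motion under the measure $\bar{\mathrm P}$ defined by

$$d\mathrm P/d\bar{\mathrm P}=\exp\Big(\int\bar e\cdot dW+\tfrac12\int|\bar e|^2\Big).$$

On $\{\int|e|^2\le1/\ell\}$, the solution with drift $f$ driven by $\bar W$ equals $Y$. The density is less than 7 unless $\int\bar e\cdot dW>\sqrt2$. By the exponential martingale inequality, that event has $\mathrm P$-probability at most $e^{-\ell}$. ∎

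Let $\rho$ be the signed distance to $\partial H$, taken positive inside $H$.

**Lemma 3.** *Under (M1) or (M2), for admissible $H$ and $w>0$,*

$$\mathrm P\Big(\Big|\min_{t\le1}\rho(X_t)\Big|\le w\Big)\le C\,\Gamma w^{1/8}.$$

*Proof.* See Appendix A.

## 3. The crossing algorithm

### 3.1. General setting

For $z\in H$, define a seminorm and its Gaussian mean by

$$\|v\|_z=\inf\{\lambda>0: z\pm v/\lambda\in H\},\qquad m(z)=\mathrm E\|G\|_z\le\sqrt d/\rho(z).$$

A dyadic interval $I=[s,s+\Delta]$ has *level* $k$ if $\Delta=2^{-k}$. When $X_s$ and $X_{s+\Delta}$ lie in $H$, put

$$\|v\|_I=\max\{\|v\|_{X_s},\|v\|_{X_{s+\Delta}}\},\qquad m_I=\mathrm E\|G\|_I\le m(X_s)+m(X_{s+\Delta}).$$

Four queries decide whether $\|v\|_I<1$. Let $b$ be the difference between $X$ and its chord on $I$. By convexity,

$$\|b_t\|_I<1\quad\Longrightarrow\quad X_t\in H.\tag{4}$$

To each interval we attach independently a family of *probes* $v_1,\dots,v_N$, where $N\geq2$ is a power of two. There are two modes.

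- In *fast mode*, $N$ is fixed and the probes are independent standard Gaussian vectors.
- In *exact mode*, $N$ is the least power of two with $N\ge d+2k+2$. Take $d$ columns of a Hadamard matrix of order $N$, multiply them by independent random signs, and let the probes be the rows. Each $v_i$ is then uniform on $\{-1,1\}^d$, and $\sum_i v_iv_i^{\top}=N\,\mathrm{Id}$.

Divide $I$ into $N$ equal cells, and let $\Pi b$ interpolate $b$ linearly between the division points.

**Algorithm 1.** (Test of an interval $I$.)

1. *For each $i$, find by successive trials the least integer $j_i\ge1$ with $\|200\sqrt\Delta\,v_i/j_i\|_I<1$. Fail if $\sum_i j_i^2>4N$. In particular, stop and fail if $4N$ trials in total do not suffice.*
2. *Fail unless $\|2b_u\|_I<1$ at every division point $u$.*
3. *In exact mode only, let $D_I=\sup_I|b-\Pi b|$. Obtain a number in $[D_I,D_I+25\sqrt\Delta]$, and fail unless it is less than $50\sqrt\Delta$.*
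4. *Pass.*

**Algorithm 2.** (Bisection from level $k_0$ to level $k_1$.)

1. *Set $k=k_0$ and declare all intervals of level $k$ active.*
2. *Query $X$ at the endpoints of the active intervals. If a value is outside $H$, output 0.*
3. *Test every active interval. If all pass, or if $k=k_1$, output 1.*
4. *Replace the active intervals by the halves of those that failed. Increase $k$ by one and go to 2.*

In exact mode we take $k_0=0$ and $k_1=\infty$. Each active interval costs at most $20N$ queries, and the output 0 is always correct.

### 3.2. Reliability of the test

For the analysis, imagine the test applied to every dyadic interval whose two endpoint values lie in $H$. Such an interval is *misleading* if it passes although $X$ leaves $H$ during it.

**Lemma 4.** *Let $I$ have level $k$.*

(a) *In exact mode, $I$ is never misleading.*

(b) *In fast mode, if $\ell\ge1$, $N\ge32\ell$ and $4R\ell\Delta\le1$, then $\mathrm P(I\text{ is misleading})\le9e^{-\ell}$.*

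(c) *In either mode, let $\ell=2k+2$ and $a=10^8\ell\Delta$. If $4R\ell\Delta\le1$, then*

$$\mathrm P(X_s,X_{s+\Delta}\in H,\ \sqrt a\,m_I<6,\ I\text{ fails})\le23e^{-\ell}.$$

*Proof.* Step 2 ensures that $\|\Pi b\|_I<\frac12$ throughout $I$. By (4), a misleading interval therefore satisfies

$$\sup_I\|b-\Pi b\|_I\ge\tfrac12.\tag{5}$$

(a) Every vector satisfies $v=N^{-1}\sum_i(v\cdot v_i)v_i$. If step 1 is passed, the Cauchy–Schwarz inequality gives

$$\|v\|_I\le\frac{|v|}{\sqrt N}\,\frac{(\sum_i j_i^2)^{1/2}}{200\sqrt\Delta}\le\frac{|v|}{100\sqrt\Delta}.$$

Step 3 then excludes (5).

For (b) and (c), suppose first that, given the endpoint values, $b$ is a Brownian bridge from 0 to 0. This holds under (M1) and for a constant drift. We condition on the endpoint values.

(b) Suppose that $200\sqrt\Delta\,m_I\ge6$. Then $\mathrm P(j_i\le2)\le\frac12$ by Lemma 1(a). Passing step 1 requires $j_i\le2$ for at least $5N/8$ indices. By Hoeffding's inequality this has probability at most $e^{-N/32}$.

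Suppose instead that $200\sqrt\Delta\,m_I<6$. On each cell, $b-\Pi b$ is a bridge of duration $\Delta/N$. By Lemma 1(c) with $r=N$, the probability of (5) is at most

$$N(12\sqrt\Delta\,m_I)^N\le Ne^{-N}\le e^{-N/32}.$$

In both cases the bound is at most $e^{-\ell}$.

(c) Since $j_i\le1+200\sqrt\Delta\|v_i\|_I$, failure at step 1 implies $N^{-1}\sum_i(200\sqrt\Delta\|v_i\|_I)^2>1$. By the inequalities of Jensen and Markov and Lemma 1(b), this has probability at most

$$(600\sqrt{\ell\Delta}\,m_I)^\ell\le0.36^\ell\le e^{-\ell}.$$

By Lemma 1(c), failure at step 2 has probability at most $(12\sqrt{\ell\Delta}\,m_I)^\ell\le e^{-\ell}$. Failure at step 3 implies $D_I\ge25\sqrt\Delta$. By (3), this has probability at most $N2^{1+d/2}e^{-39N}\le e^{-\ell}$, because $N\ge d+\ell$. The total is at most $3e^{-\ell}$.

Under (M2), condition on $\mathcal F_s$ and on the probes. Apply Lemma 2 on $I$ with $f\equiv\alpha(X_s)$ and $e_u=\alpha(X_u)-\alpha(X_s)$. By (3), outside an event of probability $e^{-\ell}$,

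$$\int_I|e_u|^2du\le\Delta\beta^2\big(V\Delta+4\sqrt{d\ell\Delta}\big)^2\le16R^2\Delta^2\ell\le1/\ell.$$

The bounds for a constant drift are therefore multiplied by 7 and increased by $2e^{-\ell}$. ∎

### 3.3. The number of failed tests

Fix a level $k$ and put

$$\ell=2k+2,\qquad q=10^8\ell,\qquad a=q\Delta,\qquad n=\lceil4qR\ell\rceil.$$

A *grid time* is a multiple of $\Delta$ in $[0,1]$. The next result is the central estimate. It says that noise of variance $a$ can be hidden in $n$ grid steps.

**Proposition 1.** *There is an absolute constant $C_*\ge4$ with the following property. If $C_*R\ell^3\Delta\le1$, then for every grid time $s\in[n\Delta,1-n\Delta]$,*

$$\mathrm P(X_s+\sqrt a\,G\notin H\mid\mathcal F_{s-n\Delta})\le7\,\mathrm P(X_{s'}\notin H\mid\mathcal F_{s-n\Delta})+2e^{-\ell},$$

*where $s'=s$ under (M1) and $s'=s+a$ under (M2).*

*Proof.* Put $t=n\Delta$ and condition on $\mathcal F_{s-t}$.

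*Case (M1).* The vector $X_s$ is Gaussian, with variance $t(1-s)/(1-s+t)\ge t/2$ in each coordinate. Adding $\sqrt a\,G$ multiplies this variance by $1+\eta$, where $\eta\le2q/n\le1/(2\sqrt d\,\ell)$. At the point with standardised coordinate $g$ under the new law, the ratio of the new density to the old is

$$(1+\eta)^{-d/2}e^{\eta|g|^2/2}\le\exp\big(\tfrac12\eta(|g|^2-d)+\tfrac14d\eta^2\big).$$

This is less than 3 when $|g|^2-d\le2\sqrt{d\ell}+2\ell$. A standard Gaussian vector violates that inequality with probability at most $e^{-\ell}$ (Laurent and Massart (2000, Lemma 1)).

*Case (M2).* Move the time origin to $s-t$, and put $T=t+a\le1$. Let $Y$ follow $X$ up to time $t$ and continue without drift:

$$dY_u=\alpha(Y_u)\mathbf 1_{\{u<t\}}\,du+dW_u.$$

Then $Y_T$ has the law of the perturbed point in the statement. We construct an adapted shift that vanishes at time $T$ and nearly restores the missing drift.

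Let $u_i=T(1-2^{-i})$ and $\delta_i=T2^{-i}$. Define successive predictions of the missing displacement by

$$M_{-1}=0,\qquad M_i=\int_t^T\alpha(Y_{r\wedge u_i})\,dr\quad(i\ge0).$$

Set $g_u=(M_i-M_{i-1})/\delta_{i+1}$ on $[u_i,u_{i+1})$, and

$$\gamma_u=\int_0^u\big(g_r-\alpha(Y_r)\mathbf 1_{\{r\ge t\}}\big)\,dr.$$

The process $\gamma$ is adapted. Since $M_i\to\int_t^T\alpha(Y_r)\,dr$, we have $\gamma_T=0$. Since $\int_0^ug$ lies between two successive $M_i$, we have $|\gamma_u|\le2aV$. Thus $\tilde Y=Y-\gamma$ ends at $Y_T$ and has drift $\alpha(\tilde Y)+e$, where

$$e=\alpha(Y)-\alpha(\tilde Y)-g,\qquad |e|\le2aV+|g|.$$

By (3), outside an event of probability $e^{-\ell}$, for all $i\ge1$,

$$O_i:=\sup_{u_{i-1}\le u\le u_i}|Y_u-Y_{u_{i-1}}|\le V\delta_i+4\sqrt{d(\ell+i)\delta_i}.$$

We also have $|M_0|\le aV$ and $|M_i-M_{i-1}|\le\beta\min\{a,2\delta_i\}\,O_i$ for $i\geq1$. Hence

$$\int_0^T|g|^2\le\frac{2a^2V^2}{T}+4a^2V^2T+64\beta^2d\sum_{i\ge1}(\ell+i)\min\{a,2\delta_i\}^2.$$

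The last sum is at most $C\ell^2a^2$, because $a\ge2^{-k}$ and $k<\ell$. Consequently

$$\int_0^T|e|^2\le Ca^2\big(V^2/t+\beta^2d\ell^2\big)\le C\big(R\Delta+R^2\Delta^2\ell^4\big).$$

For large $C_*$ this is at most $1/\ell$. Lemma 2, applied to $\tilde Y$ with $f=\alpha$, finishes the proof. ∎

Let $\tau_k$ be the first grid time at which $X\notin H$, with $\tau_k=\infty$ if there is none. On $\{\tau_k=\infty\}$, let $F_k$ be the number of intervals of level $k$ that fail the test. Otherwise set $F_k=0$.

**Proposition 2.** *In either mode,*

$$\mathrm EF_k\le CR(k+1)^3\min\{1,\Gamma2^{-k/40}\}.$$

*Proof.* If $C_*R\ell^3\Delta>1$, then $F_k\le2^k\le C_*R\ell^3$. In this case also $2^{k/40}\le C\Gamma$, and the claim follows. Assume therefore that $C_*R\ell^3\Delta\le1$.

Call a grid time $s$ *critical* if $s<\tau_k$ and $\sqrt a\,m(X_s)\ge3$. Let $\xi_s$ be the indicator of this event, and put $U=\sum_s\xi_s$. At a critical time, Lemma 1(a) and symmetry give $\mathrm P(X_s+\sqrt a\,G\notin H\mid X)\ge\frac14$. For $s\in[n\Delta,1-n\Delta]$, Proposition 1 thus yields

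$$\mathrm E[\xi_s\mid\mathcal F_{s-n\Delta}]\le28\,\mathrm P(s-n\Delta<\tau_k\le s+n\Delta\mid\mathcal F_{s-n\Delta})+8e^{-\ell}.$$

On any path, the event on the right occurs for at most $2n$ values of $s$. Fix a grid time $r$, sum over $s\in[r+n\Delta,1-n\Delta]$, and bound each of the at most $2n$ other terms with $s\ge r$ by one. We obtain $\mathrm E[\sum_{s\ge r}\xi_s\mid\mathcal F_r]\le66n$. Therefore

$$\mathrm EU^2\le2\sum_r\mathrm E\Big[\xi_r\sum_{s\ge r}\xi_s\Big]\le2(66n)^2.\tag{6}$$

Take $w=C\Gamma\sqrt{\ell\Delta}$ with $C$ large. At a critical time, $\rho(X_s)\le\sqrt{da}\le w$. By (3), outside an event of probability $C2^{-k}$, the path moves by at most $w$ on each interval of level $k$. Under (M1) we use here the representation $X_t=x+t(y-x-W_1)+W_t$.

Outside that event, $U\ge1$ and $\tau_k=\infty$ together force $|\min_t\rho(X_t)|\le w$. Lemma 3, (6) and the Cauchy–Schwarz inequality now give

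$$\mathrm E[U;\tau_k=\infty]\le Cn\min\{1,\Gamma w^{1/8}+2^{-k}\}^{1/2}\le Cn\min\{1,\Gamma2^{-k/40}\}.$$

On $\{\tau_k=\infty\}$, an interval with no critical endpoint satisfies $\sqrt a\,m_I<6$. By Lemma 4(c),

$$\mathrm EF_k\le2\,\mathrm E[U;\tau_k=\infty]+23\cdot2^ke^{-\ell}.$$

Since $n\le CR\ell^2$ and $2^ke^{-\ell}\le2^{-k}$, the result follows. ∎

### 3.4. Proof of Theorem 1

Suppose that no tested interval is misleading and that Algorithm 2 reaches step 3 at level $k$. Every grid time is then an endpoint of an active interval, or lies in an interval that passed earlier. Hence $\tau_k=\infty$, and at most $2F_k$ intervals are active at level $k+1$. Proposition 2 gives

$$\sum_k\mathrm EF_k\le CR\log^4\Gamma,\qquad\sum_kk\,\mathrm EF_k\le CR\log^5\Gamma.\tag{7}$$

(i) In exact mode no interval is misleading, and an active interval of level $k$ costs at most $C(d+k)$ queries. The bound follows from (7). In particular the algorithm stops almost surely, and its output is $\phi$.

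(ii) Use fast mode with $k_1=\lceil C\log(\Gamma/\varepsilon)\rceil$ and $\ell_*=2k_1+\log(36/\varepsilon)$. Let $N$ and $2^{k_0}$ be the least powers of two with $N\ge32\ell_*$ and $2^{k_0}\ge4R\ell_*$. For large $C$ we have $k_0\le k_1$ and $\mathrm EF_{k_1}\le\varepsilon/2$.

Let $B$ be the event that some interval at a level from $k_0$ to $k_1$ is misleading. By Lemma 4(b),

$$\mathrm P(B)\le2^{k_1+1}\cdot9e^{-\ell_*}\le\varepsilon2^{-k_1-1}.$$

A wrong output requires $B$ or $F_{k_1}\ge1$, so it has probability at most $\varepsilon$. The total number of active intervals is at most $2^{k_0}+2\sum_kF_k+2^{k_1+1}\mathbf 1_B$. Multiply by $20N$ and use (7).

(iii) We use a randomised correction of the kind studied by Rhee and Glynn (2015). Let $\chi$ be an independent Bernoulli variable of mean $1/d$, and put

$$\psi=\phi_{\varepsilon/d}+d\chi\,(\phi-\phi_{\varepsilon/d}).$$

Both indicators refer to the same path, and exact mode is run only when $\chi=1$. Since $\psi-\phi=(d\chi-1)(\phi-\phi_{\varepsilon/d})$, we have $\mathrm E[\psi\mid X]=\phi$ and $\mathrm E(\psi-\phi)^2\le\varepsilon$. The cost bound follows from (i) and (ii).

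Finally, for a constant drift we may instead query $X_1$ and, if it lies in $H$, apply case (M1) conditionally on $X_1$. As $\mathrm E|X_1-x|\le\Gamma$, averaging the logarithms gives the same bounds with $R=\sqrt d$. ∎

### 3.5. Simulating the path

Fast mode reads only finitely many path values. Exact mode also needs step 3 of Algorithm 1. For a bridge, Appendix B gives an elementary implementation. With it, the expected arithmetic work of all three algorithms is at most $Cd$ times the query bounds of Theorem 1.

If the drift in (M2) is a $C^1$ gradient, then $|\alpha|^2+\operatorname{div}\alpha$ is bounded and the multivariate form of EA1 applies. Given its skeleton, the path consists of independent Brownian bridges. Their values, and enclosures of any prescribed width, can be simulated jointly in each coordinate (Pollock *et al.* (2016)). This supplies step 3. We make no claim about the dependence on $d$ of this path simulation.

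Case (M1) can also be applied directly to each bridge of any EA1 skeleton. This extends the plain vanilla estimator of Casella and Roberts (2008) from rectangles to all open convex sets.

## 4. Lower bounds

### 4.1. A region that follows the path

Put $p=d-1$. We take $S$ as large as the estimates require, and note that $p\ge S^2$. After a rigid motion,

$$X_t=(Vt+B_t,\,Y_t)\in\mathbb R\times\mathbb R^p,$$

where $(B,Y)$ is a standard Brownian motion ($\kappa=0$) or a standard bridge ($\kappa=1$). Each coordinate has variance $v(t)=t(1-\kappa t)$. For $z=(z_1,z')$, write $u(z)=z_1/V$.

There is an absolute constant $a_0\ge1$ such that the event

$$\mathcal G=\Big\{\sup_t|B_t|\le a_0,\ \ \sup_t\big||Y_t|^2-pv(t)\big|\le a_0\sqrt p\Big\}$$

has probability at least $0.99$. For $\kappa=0$ this is Doob's inequality. For $\kappa=1$, use the representation $(1-t)W_{t/(1-t)}$ on $[0,\frac12]$, together with time reversal. On $\mathcal G$,

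$$|u(X_t)-t|\le a_0/S,\qquad\big||Y_t|^2-pv(u(X_t))\big|\le3a_0p/S.\tag{8}$$

Define

$$H_0=\{z: u(z)<2,\ \ |z'|^2<pv(u(z))+4a_0p/S\}.$$

This set is admissible, because $v$ is concave. It contains the path on $\mathcal G$, and its points satisfy $|z'|^2\le3p$.

### 4.2. Proof of Theorem 2(i)

We remove from $H_0$ a random set that is unlikely to contain any given point but is likely to meet the path.

Put $r=\sqrt S$, and let $\bar\Phi$ be the standard normal tail. We use two standard facts. First, $\bar\Phi(\lambda+\mu)\le e^{-\lambda\mu}\bar\Phi(\lambda)$ for $\lambda,\mu\ge0$. Second, for fixed $C$, $\bar\Phi(r\pm C/r)$ is comparable to $\bar\Phi(r)$.

For $s\in[\frac14,\frac12]$, the tangent to $\sqrt v$ at $s$ is

$$L_s(u)=\frac{s+u-2\kappa su}{2\sqrt{v(s)}},\qquad\text{and}\qquad L_s(u)^2-v(u)=\frac{(u-s)^2}{4v(s)}.\tag{9}$$

On $H_0$ we have $\frac18\le L_s(u(z))\le3$. Let $s$ be uniform on $[\frac14,\frac12]$, let $g$ be an independent standard Gaussian vector in $\mathbb R^p$, and define the half-space

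$$K=\{z: g\cdot z'<r\sqrt p\,L_s(u(z))\}.$$

It contains $x$, and also $y$ in the bridge case.

*A fixed point is rarely removed.* For $z\in H_0$ and $u=u(z)$, (9) gives

$$\frac{|z'|^2}{pL_s(u)^2}\le1-\frac{(u-s)^2}{18}+\frac C{r^2}.$$

Using $(1+\lambda)^{-1/2}\ge1-\lambda/2$, we obtain

$$\mathrm P(z\notin K\mid s)\le\bar\Phi\Big(r-\frac Cr+\frac{r(u-s)^2}{36}\Big)\le C\,\bar\Phi(r)\,e^{-r^2(u-s)^2/72}.$$

Averaging over $s$ gives

$$\mathrm P(z\notin K)\le C\,\bar\Phi(r)/r.\tag{10}$$

*A typical path is cut more often.* Consider the times $t_i=80i/r^2$ that lie in $[\frac14,\frac35]$. For $i<j$, given $Y_{t_i}$, the component of $Y_{t_j}$ orthogonal to $Y_{t_i}$ is centred Gaussian, with variance at least $\frac25(t_j-t_i)$ in each direction. Its squared length is therefore at least $p(t_j-t_i)/5$, except with probability $e^{-cp}$.

There are at most $p$ pairs, and $|Y_{t_j}|^2\le p$ on $\mathcal G$. Hence, on an event $\mathcal G'\subset\mathcal G$ of probability at least $0.98$, the directions $\theta_i=Y_{t_i}/|Y_{t_i}|$ satisfy

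$$1-\theta_i\cdot\theta_j\ge|t_j-t_i|/10=8|i-j|/r^2.$$

Fix a path in $\mathcal G'$, and fix $s$. At least $r/160$ of the $t_i$ lie in $[s,s+1/r]$. At these times $|Y_{t_i}|^2\ge p/8$, and (8) and (9) give

$$pL_s(u(X_{t_i}))^2\le|Y_{t_i}|^2+Cp/r^2.$$

Thus $X_{t_i}\notin K$ whenever $g\cdot\theta_i\ge r':=r+C/r$. For $i\neq j$, considering the sum of the two variables gives

$$\mathrm P(g\cdot\theta_i\ge r',\ g\cdot\theta_j\ge r')\le\bar\Phi\Big(r'\sqrt{\tfrac2{1+\theta_i\cdot\theta_j}}\Big)\le e^{-2|i-j|}\,\bar\Phi(r').$$

By Bonferroni's inequality,

$$\mathrm P(X\text{ leaves }K\mid X)\ge c\,r\,\bar\Phi(r)\qquad\text{on }\mathcal G'.\tag{11}$$

*Conclusion.* Let $H_1$ be the intersection of $H_0$ with $\lceil C/(r\bar\Phi(r))\rceil$ independent copies of $K$. It is admissible. For large $C$, (11) shows that its survival probability has mean at most $0.03$. By (10), each fixed point of $H_0$ lies outside $H_1$ with probability at most $C/S$.

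Run an algorithm on $H_0$ and on $H_1$ with the same path and auxiliary randomness. The queries made on $H_0$ are independent of $H_1$. The two runs therefore differ with probability at most $C\,\mathrm EQ/S$, where $Q$ refers to $H_0$. Under the first hypothesis of (i), their mean outputs differ by at least $0.99-0.03-\frac23>\frac14$. Hence $\mathrm EQ\ge cS$.

For an unbiased estimator, average $1+\lceil9s^2\rceil$ independent copies, where $s^2$ is the variance bound. Truncate the average to $[0,1]$ and toss a coin with that probability. The bias is at most $\frac13$, so the first assertion applies. ∎

### 4.3. Proof of Theorem 2(ii)

*The queries must surround the path.* Suppose that the algorithm outputs 1 on $H_0$. Let $\mathcal P$ be the convex hull of the queried points lying in $H_0$, together with $x$, and with $y$ in the bridge case. We claim that almost surely the path lies in $\mathcal P$.

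If it does not, some open half-space $K$ with rational coefficients contains $\mathcal P$ but not the path. On the admissible set $H_0\cap K$ the algorithm receives the same answers, so it errs. There are only countably many such sets, and each error event has probability zero. This proves the claim.

It remains to show that the path is unlikely to lie in the convex hull of few points of $H_0$. We use the following estimate of Carl and Pajor (1988). If $\theta_1,\dots,\theta_M$ lie in the unit ball of $\mathbb R^p$ and $M\ge p$, then

$$\operatorname{vol}\big(\operatorname{conv}\{\pm\theta_1,\dots,\pm\theta_M\}\big)^{1/p}\le C\sqrt{\log(1+M/p)}\,/\,p.\tag{12}$$

With $C_1$ a large absolute constant, put

$$\sigma^2=\frac{7a_0p}S,\qquad\delta=\frac{C_1\sigma^2\log p}{p^2},\qquad J=\Big\lfloor\frac1{2\delta}\Big\rfloor,\qquad N=\Big\lfloor\frac J{4\log p}\Big\rfloor.$$

Then $c\,pS/\log^2p\le N\le J\le p^{3/2}$. Write $Y^j=Y_{j\delta}$. Since $\sigma^2/\delta\ge8p$, we have $|Y^{j+1}-Y^j|\le\sigma$ for all $j<J$, except with probability $Je^{-p}$.

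Assume that these increment bounds and $\mathcal G$ hold, and that the path lies in the convex hull of points $\zeta_1,\dots,\zeta_N\in H_0$. Write $X_{(j+1)\delta}=\sum_iw_i\zeta_i$ as a convex combination. Concavity of $v$ and (8) give

$$\sum_iw_i|\zeta_i'-Y^{j+1}|^2=\sum_iw_i|\zeta_i'|^2-|Y^{j+1}|^2\le\sigma^2.\tag{13}$$

Fix a $p^{-1/2}$-net of the ball of radius $\sqrt{3p}$ in $\mathbb R^p$, with at most $e^{2p\log p}$ points. Let $\omega_i$ be a net point within $p^{-1/2}$ of $\zeta_i'$. By (13),

$$Y^{j+1}-Y^j=\sum_iw_i(\omega_i-Y^j)+\eta,\qquad\sum_iw_i|\omega_i-Y^j|\le3\sigma,\qquad|\eta|\le p^{-1/2}.$$

For $z'\in\mathbb R^p$, let $A_\omega(z')$ be the symmetric convex hull of the $p$ coordinate vectors and the directions of the nonzero vectors $\omega_i-z'$. This set contains the ball of radius $p^{-1/2}$, and $\sigma\ge1$. Therefore

$$Y^{j+1}\in Y^j+4\sigma A_\omega(Y^j)\qquad\text{for all }j<J.\tag{14}$$

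Now fix a tuple $\omega$ of $N$ net points. For $j<J$, the conditional density of $Y^{j+1}$ given the past is at most $(\pi\delta)^{-p/2}$. By (12), each inclusion in (14) has conditional probability at most

$$\Big(\frac{C\sigma\sqrt{\log p}}{p\sqrt\delta}\Big)^p\le e^{-p},$$

provided $C_1$ is large. A union bound shows that (14) holds for some tuple with probability at most $e^{2pN\log p-pJ}\le e^{-pJ/2}$.

With probability at least $0.9$, the path thus lies in $H_0$ but in no convex hull of $N$ points of $H_0$. On this event $Q+2>N$. ∎

## 5. Conclusions

For convex regions known through membership queries, the bridge crossing problem raised by Casella and Roberts has two sharp worst-case exponents. The exponent is $\frac12$ for unbiased estimation with bounded variance, and $\frac32$ for an error-free decision about the simulated path.

Several questions remain. Theorem 2(ii) does not cover a coin that has exactly the right probability but is not coupled to a path. For such a coin our bounds leave the exponent between $\frac12$ and $\frac32$. Proposition 1 does not use convexity, but the interval test does, so nonconvex regions would need a different test. State-dependent diffusion matrices are not treated. Finally, we have not optimised the constants or the powers of the logarithms, and they would need tuning before numerical use.

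## Appendix A. Grazing the boundary (proof of Lemma 3)

We may assume that $w<1$ and $H\ne\mathbb R^d$. Let $\zeta$ be the first time at which $\rho(X)\le w$. A nearest boundary point to $X_\zeta$ gives a unit vector $\theta$ with $H\subset\{z:\theta\cdot(z-X_\zeta)<w\}$. On the event of the lemma, $\zeta\le1$ and

$$\theta\cdot(X_t-X_\zeta)\le2w\qquad\text{for }\zeta\le t\le1.\tag{15}$$

*Case (M1).* On $\{\zeta\le\frac12\}$, the one-sided crossing formula for a bridge bounds the conditional probability of (15) by

$$1-\exp\Big(-\frac{4w(2w+|y-X_\zeta|)}{1-\zeta}\Big)\le8w\Big(2+\sup_t|y-X_t|\Big).$$

The right-hand side has mean at most $C\Gamma w$. If $\zeta>\frac12$, apply the same argument to the time-reversed bridge.

*Case (M2).* If $\zeta\le1-w$, then (15) implies $\sup_{u\le w}\theta\cdot(W_{\zeta+u}-W_\zeta)\le(2+V)w$. This has conditional probability at most $(2+V)\sqrt w$.

If $1-w<\zeta\le1$, consider the point $X'=X_{1-\sqrt w}+W_1-W_{1-\sqrt w}$. Its distance from $\partial H$ is at most

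$$D=w+V\sqrt w+\sup_{1-w\le t\le1}|X_1-X_t|,\qquad\text{and}\quad\mathrm ED\le C\Gamma\sqrt w.$$

By Markov's inequality, $\mathrm P(D>w^{3/8})\le C\Gamma w^{1/8}$.

Every convex set in $\mathbb R^d$ has Gaussian perimeter at most $4d^{1/4}$ (Ball (1993)). Integrating over parallel sets, the $\eta$-neighbourhood of its boundary has Gaussian measure at most $8d^{1/4}\eta$. Given $\mathcal F_{1-\sqrt w}$, the point $X'$ is Gaussian with standard deviation $w^{1/4}$ in each coordinate. It therefore lies within $w^{3/8}$ of $\partial H$ with probability at most $8d^{1/4}w^{1/8}$. Adding the three bounds proves the lemma. ∎

## Appendix B. An elementary form of exact mode for bridges

We use the record-breaker device of Blanchet *et al.* (2017). In Lévy's construction, the midpoint of an interval $J$ of level $i$ is displaced from the chord by $2^{-i/2-1}\xi_J$, where the $\xi_J$ are independent standard Gaussian vectors. Call $J$ *flagged* if $|\xi_J|^2>\Lambda_i:=4(d+2i)$.

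All flags can be sampled in advance. First mark each $J$ independently with probability $\pi_i=2^{d/2}e^{-\Lambda_i/4}$. Since $-\log(1-\pi_i)\le4^{-i}$, this is done by thinning a Poisson process of total mass 2.

For a marked $J$, draw $g\sim N(0,2\,\mathrm{Id})$. With probability $\mathbf 1_{\{|g|^2>\Lambda_i\}}e^{-(|g|^2-\Lambda_i)/4}$, flag $J$ and set $\xi_J=g$. The resulting subdensity is exactly the standard Gaussian density on $\{|g|^2>\Lambda_i\}$. Every other $\xi_J$ is drawn when needed, by rejection, conditionally on $|\xi_J|^2\le\Lambda_i$. The acceptance probability exceeds $0.47$.

Suppose that $I$ has level $k$ and contains no flagged interval, and write $N=2^j$. Then

$$D_I\le\sum_{i\ge k+j}2^{-i/2}\sqrt{d+2i}\le9\sqrt{\Delta(d+2k+2j)/N}\le13\sqrt\Delta.$$

We may therefore replace step 3 of Algorithm 1 by "fail if $I$ contains a flagged interval". Lemma 4(a) is unchanged. The bound on $\mathrm EF_k$ increases by at most $\sum_{i\ge k}2^i4^{-i}=2^{1-k}$, so Theorem 1 still holds. Each test now takes an expected $O(Nd)$ elementary operations and scalar random draws.

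## References

BALL, K. (1993). The reverse isoperimetric problem for Gaussian measure. *Discrete Comput. Geom.* **10**, 411–420.

BÁRÁNY, I. AND FÜREDI, Z. (1987). Computing the volume is difficult. *Discrete Comput. Geom.* **2**, 319–326.

BESKOS, A., PAPASPILIOPOULOS, O. AND ROBERTS, G. O. (2006). Retrospective exact simulation of diffusion sample paths with applications. *Bernoulli* **12**, 1077–1098.

BESKOS, A., PELUCHETTI, S. AND ROBERTS, G. O. (2012). ε-strong simulation of the Brownian path. *Bernoulli* **18**, 1223–1248.

BEZNEA, L., CÎMPEAN, I., LUPAŞCU-STAMATE, O., POPESCU, I. AND ZARNESCU, A. (2022). From Monte Carlo to neural networks approximations of boundary value problems. arXiv:2209.01432.

BLANCHET, J., CHEN, X. AND DONG, J. (2017). ε-strong simulation for multidimensional stochastic differential equations via rough path analysis. *Ann. Appl. Prob.* **27**, 275–336.

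BLANCHET, J., JIN, J. AND LIU, H. (2026). Exact simulation of multivariate diffusions and bridges. arXiv:2610.11330.

CARL, B. AND PAJOR, A. (1988). Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.* **94**, 479–504.

CASELLA, B. AND ROBERTS, G. O. (2008). Exact Monte Carlo simulation of killed diffusions. *Adv. Appl. Prob.* **40**, 273–291.

CHEN, X., DE, A., NADIMPALLI, S., SERVEDIO, R. A. AND WAINGARTEN, E. (2025). Lower bounds for convexity testing. In *Proc. ACM–SIAM Symp. Discrete Algorithms*.

GOBET, E. (2000). Weak approximation of killed diffusion using Euler schemes. *Stoch. Process. Appl.* **87**, 167–197.

LAURENT, B. AND MASSART, P. (2000). Adaptive estimation of a quadratic functional by model selection. *Ann. Statist.* **28**, 1302–1338.

NAZAROV, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis* (Lecture Notes Math. **1807**), Springer, Berlin, pp. 169–187.

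POLLOCK, M., JOHANSEN, A. M. AND ROBERTS, G. O. (2016). On the exact and ε-strong simulation of (jump) diffusions. *Bernoulli* **22**, 794–856.

RHEE, C.-H. AND GLYNN, P. W. (2015). Unbiased estimation with square root convergence for SDE models. *Operat. Res.* **63**, 1026–1043.

WALTER, B. AND WIESE, K. J. (2020). Sampling first-passage times of fractional Brownian motion using adaptive bisections. *Phys. Rev. E* **101**, 043312.
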